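\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Topt}{\bar{T}^{\rm opt}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal departure rules for patch foraging in non-depleting environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An animal foraging among patches that do not deplete should settle in a rich patch as early as it can. Kilpatrick, Davidson and El Hady minimized the mean settling time over rules that place a constant threshold on the forager's belief, and expected such rules to be optimal. We solve the problem over all strategies, for every distribution of patch types. The optimum is a sequence of giving-up times, one for each number of food encounters, and is obtained from a monotone recursion. With finitely many patch types, the optimal belief threshold is not constant. It decays inversely with residence time, and with three types every constant threshold can be slower by an arbitrarily large factor. With a continuum of types, a forager that requires a yield rate of at least $\lambda_\theta$ and has found $k$ chunks of food should leave at time $(k-\sqrt{k})/\lambda_\theta+O(1)$, for any prior with a smooth positive density near $\lambda_\theta$. Its confidence that the patch it abandons is acceptable thus tends to the universal value $\Phi(1)\approx 0.841$. In the same environments, every constant threshold has an infinite mean settling time if at most half of the patches are acceptable.
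\end{abstract}

\maketitle

\section{Introduction}

Foraging animals rarely know the quality of a patch when they enter it. They must infer it from a random sequence of food encounters, and decide when the evidence justifies the cost of traveling elsewhere. The marginal value theorem describes this decision when yields are known~\cite{charnov}. Bayesian foraging theory extends it to uncertain yields, usually with long term intake rate as the objective~\cite{oaten,green,mcnamara}.

When patches do not deplete, all strategies that eventually settle in a best patch have the same long term intake rate. Kilpatrick, Davidson and El Hady~\cite{kde} therefore proposed minimizing the mean time to arrive in a high yielding patch that is never left. Their central calculation gives this time in closed form for two patch types and a constant belief threshold, and identifies the best such threshold. They treated three or more types, and a continuum of types, by simulation. They did not compare against other strategies, but expected dynamic programming to confirm the use of constant thresholds. The published version of their study also uses thresholds~\cite{kde2}, and recent extensions concern learning and mate choice~\cite{ke,be}. To our knowledge, the optimal strategy has not been determined even for two patch types.

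Our aim is to determine it. The analysis has three parts:
\begin{itemize}
\item We reduce the search over all strategies, including those that randomize or revisit patches, to a stopping problem in one patch. We solve this problem for an arbitrary prior (Theorem~\ref{thm:general}).
\item For finitely many patch types, we bound the optimal belief at departure explicitly from both sides and expand the optimal departure times (Theorem~\ref{thm:finite}).
\item For a continuum of patch types, we locate the optimal departure times to within a bounded error (Theorem~\ref{thm:cont}).
\end{itemize}

These results lead to the following conclusions:
\begin{itemize}
\item Constant thresholds are strictly suboptimal already in binary environments, provided both types yield food. The optimal forager demands more evidence before leaving the longer it has stayed.
\item With three patch types, the best constant threshold can lose an unbounded factor (Theorem~\ref{thm:three}).
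\item With a continuum of types, the optimal forager leaves after a long stay when its estimate of the yield rate is still one standard error \emph{above} the acceptable rate. Constant thresholds have an infinite mean arrival time unless most patches are acceptable (Theorem~\ref{thm:const}).
\end{itemize}

\section{Bayesian foraging model}

\subsection{Environments and strategies}

We use the non-depleting model of Ref.~\cite{kde}. Each patch has a yield rate $\Lambda$, drawn independently from a known prior $p_0$ on $[0,\infty)$. The number $K(t)$ of food chunks found after a time $t$ in the patch is a Poisson process of rate $\Lambda$. Fix an acceptable rate $\lambda_\theta>0$, which we abbreviate as $a$. A patch is \emph{high} if $\Lambda\ge a$ and \emph{low} otherwise, and we assume that $p_H=\PP(\Lambda\ge a)$ lies in $(0,1)$. The forager enters its first patch at time zero, and each move takes a time $\tau>0$.

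A \emph{strategy} may use the whole past, may randomize, and may return to earlier patches. Its arrival time $T_{\rm arrive}$ is the time of its last entry into a patch. We set $T_{\rm arrive}=\infty$ if it never settles or settles in a low patch. Let $\Topt$ be the infimum of $\E\,T_{\rm arrive}$ over all strategies.

Within a patch, the \emph{state} $(k,t)$ records $k$ encounters in time $t$, where either $t>0$ or $k=t=0$. We write $\PP_{k,t}$ and $\E_{k,t}$ for conditioning on this state, and $\E[X;S]$ for the mean of $X$ times the indicator of an event $S$. Define
\begin{align*}
F_k(t)=\int \lambda^k\e^{-\lambda t}\,p_0(d\lambda),\qquad
F_k^H(t)=\int_{\lambda\ge a} \lambda^k\e^{-\lambda t}\,p_0(d\lambda).
\end{align*}
The belief that the patch is high, and the expected encounter rate, are
\begin{align*}
q(k,t)=F_k^H(t)/F_k(t),\qquad m(k,t)=F_{k+1}(t)/F_k(t).
\end{align*}
Multiplying the high and low parts of $F_k$ by $a^{-k}\e^{at}$ shows that $q$ is nondecreasing in $k$ and nonincreasing in $t$.

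\subsection{Reduction to a single patch}

A \emph{rule} is a stopping time $\sigma\in[0,\infty]$ of $K$, at which the forager departs. It is \emph{admissible} if $\sigma<\infty$ almost surely in low patches. When an admissible rule is applied to one fresh patch after another, the number of visits is geometric, and the mean arrival time $\bar T(\sigma)$ satisfies
\begin{align}
\bar T(\sigma)+\tau=\frac{\tau+\E[\sigma;\sigma<\infty]}{\PP(\sigma=\infty)}. \label{ratio}
\end{align}
For two patch types and a constant threshold, this is the quantity minimized in Ref.~\cite{kde}. Let $c^*$ be the infimum of Eq.~(\ref{ratio}) over admissible rules. We claim that
\begin{align}
\Topt=c^*-\tau. \label{reduction}
\end{align}

Only the lower bound needs proof. Take a strategy with finite mean arrival time. Number the patches in order of first visit, and let $\sigma_i$ be the total time spent in patch $i$. Condition on the forager's randomization and on the encounter processes of all other patches. This determines whether patch $i$ is visited. If it is, then $\sigma_i$ is a rule for that patch, admissible for almost every value of the conditioning. Hence
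\begin{align*}
\E\big[\tau+\sigma_i\mathbf 1_{\sigma_i<\infty};\ i\text{ visited}\big]\ge c^*\,\PP(\sigma_i=\infty).
\end{align*}
The sum of the left sides over $i$ is at most $\E\,T_{\rm arrive}+\tau$. The sum of the right sides is $c^*$, since exactly one $\sigma_i$ is infinite. This proves Eq.~(\ref{reduction}).

\section{Minimizing arrival time over all strategies}

\subsection{Arbitrary environments}

Fix a number $c>0$, which represents the cost of starting the search again. The \emph{cost} of a rule $\sigma\ge t$ started from $(k,t)$ is $\E_{k,t}[\sigma+c;\sigma<\infty]$. Its \emph{gain} is the amount saved relative to the cost $t+c$ of leaving at once. Let $V(k,t)$ be the infimum of the cost over admissible rules. The best gain is then
\begin{align}
D(k,t)=t+c-V(k,t)=\sup_\sigma\Big\{(t+c)\,\PP_{k,t}(\sigma=\infty)-\E_{k,t}[\sigma-t;\sigma<\infty]\Big\}. \label{gain}
\end{align}
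We compute it from the following backward recursion, with one step for each food encounter:
\begin{align}
G_n^n(t)=(t+c)F_n^H(t),\qquad
G_k^n(t)=\max_{t\le s\le\infty}\int_t^s\big[G_{k+1}^n(u)-F_k(u)\big]du\quad(k<n). \label{rec}
\end{align}

\begin{theorem}\label{thm:general}
Let the prior be arbitrary.

(i) For each $c>0$, $G_k^n(t)$ decreases to $F_k(t)D(k,t)$ as $n\to\infty$. The function $D$ is continuous in $t$ and nondecreasing in $k$. From any state, the rule $\sigma^*$ that departs as soon as $D(K(t),t)=0$ is admissible and has cost $V$.

(ii) Suppose $\Topt<\infty$. Then $c^*=\Topt+\tau$ is the unique $c$ for which $D(0,0)=\tau$. For this $c$, the giving-up times
\begin{align*}
t_k=\min\{t:D(k,t)=0\}\qquad(\min\emptyset=\infty)
\end{align*}
satisfy $0<t_0\le t_1\le\cdots$ and $t_k\to\infty$. Moving to a fresh patch as soon as $t\ge t_{K(t)}$ attains $\Topt$. Any rule that departs with positive probability from states where $D>0$ is strictly worse.
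\end{theorem}

{\em One encounter at a time.} A rule started from $(k,t)$ specifies a deterministic time $s\in[t,\infty]$ at which it departs if no further chunk is found. The probability of no encounter in $(t,u]$ is $F_k(u)/F_k(t)$, and the next encounter has density $F_{k+1}(u)/F_k(t)$. If the continuation from $(k+1,u)$ has gain $g(u)$, the gain of the rule is therefore
\begin{align}
\frac{1}{F_k(t)}\int_t^s\big[F_{k+1}(u)g(u)-F_k(u)\big]du. \label{onestep}
\end{align}
If the next encounter may never occur, then $s=\infty$ is inadmissible, and Eq.~(\ref{onestep}) accordingly equals $-\infty$.

Suppose now that the patch is revealed to be high or low at the $n$th encounter. A forager still present then stays forever if it is high and leaves at once if it is low, so its gain at that point is $(t+c)q(n,t)$. By Eq.~(\ref{onestep}) and backward induction, the best gain in this truncated problem is $G_k^n/F_k$. Truncation can only lower the cost of an admissible rule, so $G_k^n\ge F_kD$.

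{\em Removing the truncation.} Since $(u+c)F^H_{k+1}-F_k\le-\frac{d}{du}[(u+c)F_k^H]$, backward induction gives
\begin{align}
0\le G_k^n(t)\le(t+c)F_k^H(t). \label{dom}
\end{align}
In particular $G_n^{n+1}\le G_n^n$, and so $G_k^n$ decreases in $n$ to a limit $G_k$. The bound in Eq.~(\ref{dom}) decays exponentially in $t$, and for $k=1$ it is also integrable at $t=0$. By dominated convergence, the $G_k$ satisfy the second identity in Eq.~(\ref{rec}) for every $k$. They are therefore continuous. The maximum in that identity is attained at the first zero $s\ge t$ of $G_k$, or at $s=\infty$ if there is none.

Put $\tilde V(k,t)=t+c-G_k(t)/F_k(t)$, so that $\tilde V\le V$. Let $\sigma^*$ be the first $u\ge t$ with $G_{K(u)}(u)=0$, and let $\xi_n$ be the time of the $n$th encounter. Iterating Eq.~(\ref{onestep}) shows that $\min(\sigma^*,\xi_n)<\infty$ almost surely and that
\begin{align*}
\tilde V(k,t)=\E_{k,t}[\sigma^*+c;\sigma^*<\xi_n]+\E_{k,t}[\tilde V(n,\xi_n);\xi_n\le\sigma^*].
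\end{align*}
By Eq.~(\ref{dom}), $\tilde V(n,u)\ge(u+c)(1-q(n,u))$. Hence $\E_{k,t}[\xi_n;\sigma^*=\infty,\Lambda<a]\le t+c$ for all $n>k$. Since $\xi_n\to\infty$, the rule $\sigma^*$ is admissible. Letting $n\to\infty$ in the first term shows that its cost is at most $\tilde V$. Thus $V=\tilde V$, and $\sigma^*$ attains it.

{\em Monotonicity.} Write $V_k^n=t+c-G_k^n/F_k$. The function $V_n^n=(t+c)(1-q(n,t))$ is nondecreasing in $t$. Suppose the same holds for $V_{k+1}^n$. From $(k,t)$, the forager either departs at a cost of at least $t+c$, or reaches some $(k+1,u)$ with $u\ge t$. Either outcome costs at least $V_{k+1}^n(t)$, so $V_k^n\ge V_{k+1}^n$. For $t'>t$, waiting until $t'$ or the next encounter then gives
\begin{align*}
V_k^n(t)\le\max\{V_{k+1}^n(t'),V_k^n(t')\}=V_k^n(t').
\end{align*}
This continues the induction. In the limit, $D(k,t)\le D(k+1,t)$, which completes part (i).

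{\em Choosing $c$.} By Eq.~(\ref{ratio}), an admissible rule with $\PP(\sigma=\infty)>0$ has gain
\begin{align}
\tau+\PP(\sigma=\infty)\,\big[c-\tau-\bar T(\sigma)\big] \label{gainratio}
\end{align}
from $(0,0)$. All other admissible rules have gain at most zero. Since the best gain is attained, $D(0,0)-\tau$ has the same sign as $c-c^*$, and vanishes at $c=c^*$. For this $c$, Eq.~(\ref{gainratio}) shows that $\PP(\sigma^*=\infty)>0$ and $\bar T(\sigma^*)=\Topt$.

Continuity and $D(0,0)>0$ give $t_0>0$, and monotonicity in $k$ orders the $t_k$. Clearly $\sigma^*\ge t_{K(\sigma^*)}$ when $\sigma^*$ is finite. Conversely, if $t\ge t_k$ with $k=K(t)$, then $D(K(t_k),t_k)\le D(k,t_k)=0$, so $\sigma^*\le t$. This identifies $\sigma^*$ with the stated rule. If the $t_k$ were bounded, then $\sigma^*$ would be bounded, contradicting $\PP(\sigma^*=\infty)>0$. Finally, a rule of finite cost that departs with positive probability where $D>0$ is strictly improved by continuing with $\sigma^*$ instead. Its gain is thus below $\tau$, and Eq.~(\ref{gainratio}) gives $\bar T(\sigma)>\Topt$. \done

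\subsection{Two or more patch types}

Consider $N\ge2$ types with rates $\lambda_1>\dots>\lambda_N\ge0$ and frequencies $p_j>0$. As in Ref.~\cite{kde}, only the best type is acceptable, so $a=\lambda_1$. We assume $\lambda_2>0$. Let $q_j$ be the posterior probability of type $j$, and define
\begin{align*}
I_j=\lambda_1-\lambda_j-\lambda_j\log\frac{\lambda_1}{\lambda_j},\qquad
A=I_2,\qquad \Delta=\lambda_1-\lambda_2,\qquad b=\log\frac{\lambda_1}{\lambda_2},
\end{align*}
with $I_j=\lambda_1$ if $\lambda_j=0$. Then $0<A\le I_j\le\lambda_1$ for $j\ge2$. The log-likelihood ratios (LLRs) are $y_j=\log(q_1/q_{j+1})$. In particular, $y_1=\log(p_1/p_2)+kb-\Delta t$.

The \emph{constant threshold rules} of Ref.~\cite{kde} take two forms. One departs when $q_1$ falls to a fixed level. The other fixes $L\le N-1$ and departs when any of $y_1,\dots,y_L$ falls to a common fixed level.

\begin{theorem}\label{thm:finite}
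In these environments $\Topt$ and all the $t_k$ are finite. At every state $(k,t_k)$,
\begin{align}
\sum_{j\ge2}\frac{q_j}{I_j}\ \le\ (t_k+c^*)\,q_1\ \le\ \frac1A. \label{sandwich}
\end{align}
In particular, for $N=2$,
\begin{align}
\frac{1}{A(t_k+c^*)+1}\ \le\ q_1\ \le\ \frac{1}{A(t_k+c^*)}. \label{binary}
\end{align}
For every $N$, as $k\to\infty$ we have $A(t_k+c^*)q_1\to1$ and
\begin{align}
t_k=\frac1\Delta\left[kb+\log k+\log\frac{p_1Ab}{p_2\Delta}\right]+o(1). \label{tkfinite}
\end{align}
Every constant threshold rule has $\bar T>\Topt$.
\end{theorem}

{\em When to stay.} From any state, let $U_h$ be the time needed for $y_1$ to fall by $h>0$. There is no overshoot, since $y_1$ only jumps upward. In a patch of type $j\ge2$, Wald's identity gives $\E_jU_h=h/(\Delta-\lambda_jb)\le h/A$, with equality for $j=2$. The likelihood ratio of type 1 to type 2 accumulated over this period is $\e^{-h}$. Hence, as found in Ref.~\cite{kde},
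\begin{align}
\PP_1(U_h<\infty)=\e^{-h},\qquad \E_1[U_h;U_h<\infty]=\e^{-h}h/A. \label{sprt}
\end{align}
This rule shows that $\Topt<\infty$, and we now set $c=c^*$. It also gives $D\ge(t+c)q_1(1-\e^{-h})-h/A$. Taking $h$ small, we find
\begin{align}
(t+c)\,q_1>1/A\quad\Longrightarrow\quad D(k,t)>0. \label{stay}
\end{align}

{\em When to leave.} Take any admissible rule of finite cost from $(k,t)$. Put $U=\sigma-t$ and $\gamma=\PP_1(U=\infty)$. For each $j\ge2$ with $q_j>0$, a change of measure, Jensen's inequality and Wald's identity give
\begin{align*}
1-\gamma\ \ge\ \E_j\big[(\lambda_1/\lambda_j)^{K(\sigma)-k}\,\e^{-(\lambda_1-\lambda_j)U}\big]\ \ge\ \e^{-I_j\E_jU},
\end{align*}
where the first factor is read as $1$ if $\lambda_j=0$. Thus $\E_jU\ge\gamma/I_j$. The gain in Eq.~(\ref{gain}) is then at most $\gamma[(t+c)q_1-\sum_{j\ge2}q_j/I_j]$, so
\begin{align}
(t+c)\,q_1\le\sum_{j\ge2}q_j/I_j\quad\Longrightarrow\quad D(k,t)=0. \label{leave}
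\end{align}
For fixed $k$, $q_1$ decays exponentially in $t$, so $t_k<\infty$. Applying Eq.~(\ref{stay}) at $t_k$, and Eq.~(\ref{leave}) as $t\uparrow t_k$, proves Eq.~(\ref{sandwich}) and hence Eq.~(\ref{binary}).

{\em Long visits.} Consider any sequence of states with $t\to\infty$ and $y_1\ge-\log t-O(1)$. Then $\liminf k/t\ge\Delta/b>\lambda_2$. For $j\ge3$ with $\lambda_j>0$, we eventually have
\begin{align}
\frac{q_j}{q_2}\le\frac{p_j}{p_2}\exp\Big\{-t\Big[\lambda_2\log\frac{\lambda_2}{\lambda_j}-\lambda_2+\lambda_j\Big]\Big\}\to0, \label{others}
\end{align}
while $q_j=0$ if $\lambda_j=0$. This applies to the states $(k,t_k)$, because Eq.~(\ref{sandwich}) gives $q_1\to0$ and $(t_k+c)q_1\ge(1-q_1)/\lambda_1$, and $y_1\ge\log q_1$. Thus $q_2\to1$, and both bounds in Eq.~(\ref{sandwich}) tend to $1/A$. It follows that
\begin{align*}
\log(p_1/p_2)+kb-\Delta t_k=-\log(At_k)+o(1).
\end{align*}
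This gives $t_k\sim kb/\Delta$, and substituting back yields Eq.~(\ref{tkfinite}).

A constant threshold rule that departs immediately has $\bar T=\infty$. Any other keeps $y_1$ bounded below until it departs. By Eq.~(\ref{others}), $q_1$ is then bounded away from zero at sufficiently late departures, so $D>0$ there by Eq.~(\ref{stay}). Arbitrarily late departures have positive probability, since a type 2 patch may yield arbitrarily many chunks just after entry. Theorem~\ref{thm:general}(ii) now gives $\bar T>\Topt$. \done

The dependence on residence time has a simple origin. Time spent in a high patch counts toward the arrival time only if the forager later leaves. A mistaken departure thus costs $t+c^*$, and the optimal forager accepts a probability of error inversely proportional to this cost.

\subsection{Cost of a constant threshold with three patch types}

In Eq.~(\ref{leave}), each low type is weighted by the time $1/I_j$ needed to recognize it. Constant thresholds omit these weights, and the resulting loss has no uniform bound.

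\begin{theorem}\label{thm:three}
Fix $\tau>0$. Let the rates be $(1,1-\epsilon,0)$ and the frequencies $(\epsilon^2,\epsilon^2,1-2\epsilon^2)$. As $\epsilon\to0$, we have $\Topt=O(\epsilon^{-2})$, whereas the infimum of $\bar T$ over all constant threshold rules is at least $(4-o(1))\,\epsilon^{-2}\log(1/\epsilon)$.
\end{theorem}

{\em A two stage rule.} Here $\Delta=\epsilon$ and $A\sim\epsilon^2/2$. Depart at time $1$ if no food has been found. Otherwise, depart when $y_1$ has fallen by $1$ from its value just after the first encounter. By Eq.~(\ref{sprt}), $\PP(\sigma=\infty)=\epsilon^2(1-\e^{-1})^2$ and $\E[\sigma;\sigma<\infty]\le1+2\epsilon^2/A=O(1)$. Eq.~(\ref{ratio}) gives $\Topt=O(\epsilon^{-2})$.

{\em Constant thresholds.} A threshold on $y_1$ alone, at a distance $h$ below its initial value, spends a time $h/\epsilon$ in each empty patch. It has $\PP(\sigma=\infty)\le\epsilon^2h$, so $\bar T+\tau\ge(1-2\epsilon^2)\epsilon^{-3}$.

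A threshold on $q_1$, or on both LLRs, must lie below the initial values to avoid immediate departure. The first encounter rules out type 3. After it, either rule waits until $y_1$ reaches a level below $\log[\epsilon^2/(1-2\epsilon^2)]$. Let $s$ be the time the rule will wait for a first encounter, so that $\PP(\sigma=\infty)\le\epsilon^2(1-\e^{-s})$. A type 2 patch yields food before $s$ with probability $1-\e^{-(1-\epsilon)s}\ge(1-\epsilon)(1-\e^{-s})$. Given this event, the mean of $y_1$ just after the encounter is at least $-\epsilon/(1-\epsilon)$. The rest of the visit therefore has mean at least $[2\log(1/\epsilon)-O(\epsilon)]/A$. By Eq.~(\ref{ratio}),
\begin{align*}
\bar T+\tau\ge(1-\epsilon)\,\frac{2\log(1/\epsilon)-O(\epsilon)}{A},
\end{align*}
uniformly in the threshold. \done

\section{A universal departure rule for a continuum of patch types}

With a continuum of types, some low patches are almost indistinguishable from high ones. Throughout this section we assume only that
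\begin{align}
\text{the distribution function of $p_0$ has a derivative $f\in(0,\infty)$ at $a=\lambda_\theta$.} \label{assume}
\end{align}
We call the prior \emph{smooth} if it also has a twice continuously differentiable density near $a$. The exponential prior of Ref.~\cite{kde} is an example. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\begin{theorem}\label{thm:cont}
Under Eq.~(\ref{assume}), $\Topt$ and all the $t_k$ are finite. For every $\tau>0$, as $k\to\infty$,
\begin{align*}
t_k=\frac{k-\sqrt k}{\lambda_\theta}+o(\sqrt k),\qquad q(k,t_k)\to\Phi(1)=0.8413\ldots
\end{align*}
If the prior is smooth, the error $o(\sqrt k)$ can be replaced by $O(1)$.
\end{theorem}

We first construct a martingale that lies almost below the departure cost $t+c$, and almost touches it along a single curve. We then show that the optimal departure boundary follows this curve. Put
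\begin{align*}
x=at,\qquad z=\frac{k-x}{\sqrt x},\qquad B(t)=at+\sqrt{at},
\end{align*}
so that $z=1$ when $k=B(t)$. Until the final step, $c>0$ is arbitrary. Constants denoted $C$ depend only on $p_0$, $a$ and $c$, and may change from line to line.

\subsection{Beliefs after a long visit}

The likelihood of the observations, relative to a patch of rate exactly $a$, is
\begin{align*}
\ell(k,t)=\int(\lambda/a)^k\e^{-(\lambda-a)t}\,p_0(d\lambda)=\frac{af}{\sqrt x}\int w(v)\,\mu_x(dv).
\end{align*}
Here $v=\sqrt x\,(\lambda/a-1)$, $w(v)=(1+v/\sqrt x)^k\e^{-v\sqrt x}$, and $\mu_x$ is the image of $\sqrt x\,p_0/(af)$ under $\lambda\mapsto v$.

{\em Laplace approximation.} By Eq.~(\ref{assume}), the $\mu_x$-measure of each bounded interval tends to its length, and $\mu_x([-R,R])\le CR$ for all $R>0$. The function $w$ is log-concave and approaches $\e^{zv-v^2/2}$ uniformly for bounded $v$ and $z$. For bounded $z$ and large $t$, these two properties imply $w(v)\le C\e^{-|v|}$ for all $v$. We may therefore pass to the limit in the integrals of $w$, $w\mathbf 1_{v\ge0}$ and $vw$. Uniformly for bounded $z$,
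\begin{align}
\ell=\frac{af\,(1+o(1))}{\sqrt x\,\varphi(z)},\qquad q=\Phi(z)+o(1),\qquad m=a+O(t^{-1/2}). \label{laplace}
\end{align}
For a smooth prior and $|v|\le x^{1/10}$, the density of $\mu_x$ is $1+{\rm const}\cdot v/\sqrt x+O(v^2/x)$, and
\begin{align*}
w(v)=\e^{zv-v^2/2}\left[1+\frac{v^3/3-zv^2/2}{\sqrt x}+O\Big(\frac{1+v^6}{x}\Big)\right].
\end{align*}
Larger $|v|$ contribute less than any power of $1/x$. Integration gives a polynomial $r$ such that
\begin{align}
\ell=\frac{af}{\sqrt x\,\varphi(z)}\left[1+\frac{r(z)}{\sqrt x}+O(1/x)\right]. \label{laplace2}
\end{align}

{\em A martingale.} For any real $\beta$, define
\begin{align*}
M(k,t)=\frac{f}{\varphi(1)}\,\frac{k-at+\beta}{\ell(k,t)}.
\end{align*}
Let $\PP^a$ describe encounters at rate $a$, starting from a state $(k,t)$ with $t>0$. For observations up to time $u$, the density of $\PP_{k,t}$ with respect to $\PP^a$ is $\ell(K(u),u)/\ell(k,t)$. Since $K(u)-au$ is a martingale under $\PP^a$, the process $M(K(u),u)$ is a martingale under $\PP_{k,t}$.

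The next lemma lets us apply it to rules that may never depart. We write $M^+=\max(M,0)$.

\begin{lemma}\label{lem:wald}
Let $t>0$, and let $\sigma\ge t$ be a rule with $\E_{k,t}[\sigma;\Lambda<a]<\infty$. Then, for every $\beta$,
\begin{align*}
M(k,t)\le\E_{k,t}\big[M^+(K(\sigma),\sigma);\sigma<\infty\big].
\end{align*}
\end{lemma}

To prove this, stop the martingale at $\min(\sigma,n)$ for integers $n>t$, and put $X_n=K(n)-an$. The contribution of $\{\sigma>n\}$ is at most a fixed multiple of
\begin{align*}
R_n=\E^a[(X_n+\beta)^+;\sigma>n].
\end{align*}
It suffices to show that $\liminf R_n=0$.

Let $d_n=2\sqrt{an\log n}$. The Poisson Chernoff bound gives $\PP^a(X_n>d_n)\le n^{-2+o(1)}$. Since $\E^aX_n^2=O(n)$, the Cauchy--Schwarz inequality shows that this event contributes $o(1)$ to $R_n$. If instead $X_n\le d_n$, and $\lambda=a(1-\epsilon)$ with $0<\epsilon\le1/d_n$, then for large $n$
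\begin{align*}
\log\big[(\lambda/a)^{K(n)}\e^{-(\lambda-a)n}\big]\ge-(an+d_n)(\epsilon+\epsilon^2)+an\epsilon\ge-2.
\end{align*}
These rates have prior mass at least $af/(2d_n)$. Changing measure, we obtain
\begin{align*}
\PP_{k,t}(\sigma>n,\Lambda<a)\ge\frac{af\,\e^{-2}}{2d_n\,\ell(k,t)}\,\PP^a(\sigma>n,X_n\le d_n).
\end{align*}
Therefore
\begin{align*}
R_n\le O(n\log n)\,\PP_{k,t}(\sigma>n,\Lambda<a)+o(1).
\end{align*}
The probabilities on the right are summable by hypothesis, whereas $\sum1/(n\log n)$ diverges. Hence $\liminf R_n=0$. \done

\subsection{Locating the optimal boundary}

We now prove Theorem~\ref{thm:cont}. All estimates in this subsection are for sufficiently large $t$.

{\em Comparing the martingale with the departure cost.} Take $\beta=r(1)$ for a smooth prior, and $\beta=0$ otherwise. For $z\le-1$ we have $M\le0$. For $z\ge0$ and $1\le v\le2$ we have $\log w(v)\ge z/2-2$, which gives $M/(t+c)\le C(1+z)\e^{-z/2}$. We can thus fix $Z\ge2$ such that
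\begin{align}
M/(t+c)\le1/2\qquad\text{for }z\notin[-1,Z]. \label{far}
\end{align}
On $[-1,Z]$, Eq.~(\ref{laplace}) shows that $M/(t+c)$ approaches
\begin{align*}
\psi(z)=z\,\e^{(1-z^2)/2}
\end{align*}
uniformly. This function has a unique, nondegenerate maximum $\psi(1)=1$, which is the source of the constant $\Phi(1)$. For a smooth prior, Eq.~(\ref{laplace2}) gives more precisely
\begin{align*}
\frac{M}{t+c}=\psi(z)+\frac{\varphi(z)}{\varphi(1)}\,\frac{r(1)-zr(z)}{\sqrt x}+O(1/x),
\end{align*}
and the middle term vanishes at $z=1$. In either case, there is a nonincreasing function $\delta=\delta(t)\ge t^{-1/2}$, tending to zero, such that
\begin{align*}
\big|M/(t+c)-\psi(z)\big|\le\delta^2+\delta|z-1|\qquad\text{for }z\in[-1,Z].
\end{align*}
For a smooth prior we can take $\delta=O(t^{-1/2})$. Choose $\kappa>0$ with $\psi(z)\le1-2\kappa(z-1)^2$ on $[-1,Z]$. Then
\begin{align}
M/(t+c)&\le1+C\delta^2-\kappa(z-1)^2 &&\text{for }z\in[-1,Z], \label{up}\\
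M/(t+c)&\ge1-C\delta^2 &&\text{for }|k-B(t)|\le1. \label{low}
\end{align}

{\em Staying above the curve.} From a state with $k>B(t)$, let $\sigma_B$ be the first time $u$ at which $K(u)\le B(u)$. This rule is admissible by the law of large numbers. Since $K-B$ only jumps upward, $K(\sigma_B)=B(\sigma_B)$ at departure, and $M$ is nonnegative until then. Optional stopping, Fatou's lemma and Eq.~(\ref{low}) give
\begin{align}
(1-C\delta(t)^2)\,\E_{k,t}[\sigma_B+c;\sigma_B<\infty]\le M(k,t). \label{costB}
\end{align}
By Eqs.~(\ref{far}) and (\ref{up}), the cost of $\sigma_B$ is below $t+c$ once $z-1$ exceeds a sufficiently large multiple of $\delta$. Thus, for some constant $C_1$,
\begin{align}
k\ge B(t)+C_1\delta(t)\sqrt t\quad\Longrightarrow\quad D(k,t)>0. \label{above}
\end{align}
From such a state, $\sigma_B$ has finite cost and a positive probability of never departing. Consider the rule that waits until time $t$, follows $\sigma_B$ if it is then in this state, and departs otherwise. It makes Eq.~(\ref{ratio}) finite, so $\Topt<\infty$.

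{\em The gain below the curve is small.} The optimal rule $\sigma^*$ is admissible and has finite cost, so Lemma~\ref{lem:wald} applies to it. With Eqs.~(\ref{far}) and (\ref{up}), the lemma gives
\begin{align*}
M(k,t)\le(1+C\delta(t)^2)\,V(k,t).
\end{align*}
Take $k=\lceil B(t)\rceil$ and use Eq.~(\ref{low}). Since $D$ is nondecreasing in $k$, we obtain
\begin{align}
D(k,t)\le C\delta(t)^2\,t\qquad\text{for all }k\le B(t). \label{small}
\end{align}

{\em Leaving below the curve.} We next show that this small gain is not worth waiting for at a short distance below the curve. Let $C_2\ge2$ be a constant to be chosen. Select the integer $k$ for which $d=B(t)-k$ lies in $[C_2\delta(t)\sqrt t,\ C_2\delta(t)\sqrt t+1)$. For large $t$, we have $2\le d\le\sqrt t$. Starting from $(k,t)$, define
\begin{align*}
Y(u)=K(u)-B(u)+d,\qquad \zeta=\min\big(2t,\ \inf\{u\ge t:|Y(u)|\ge d/2\}\big),
\end{align*}
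and let $\eta=\E_{k,t}[\min(\sigma^*,\zeta)-t]$. Then $Y(t)=0$, and $|Y|\le d/2+1\le d$ on $[t,\zeta]$. On this interval $K\le B$, and $z$ is bounded independently of $C_2$. By Eq.~(\ref{laplace}), the drift of $Y^2$ there satisfies
\begin{align*}
m+2Y\,(m-B'(u))\le C.
\end{align*}
Hence $\E_{k,t}[Y(\min(\sigma^*,\zeta))^2]\le C\eta$. If $\sigma^*>\zeta$, then either $|Y(\zeta)|\ge d/2$ or $\zeta-t=t$. Markov's inequality therefore gives
\begin{align*}
\PP_{k,t}(\sigma^*>\zeta)\le C\eta/d^2+\eta/t\le C\eta/d^2.
\end{align*}
Using the strong Markov property at $\zeta$, and then Eq.~(\ref{small}), we find
\begin{align*}
D(k,t)=-\eta+\E_{k,t}[D(K(\zeta),\zeta);\sigma^*>\zeta]\le\eta\left(-1+\frac{C\delta(t)^2t}{d^2}\right).
\end{align*}
The constant $C$ does not depend on $C_2$, so choosing $C_2^2\ge C$ forces $D(k,t)=0$. By monotonicity in $k$,
\begin{align}
k\le B(t)-C_2\delta(t)\sqrt t\quad\Longrightarrow\quad D(k,t)=0. \label{below}
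\end{align}

{\em Giving-up times.} Now take $c=c^*$. Eq.~(\ref{below}) shows that each $t_k$ is finite, and $t_k\to\infty$ by Theorem~\ref{thm:general}. Since $D(k,t_k)=0$ and $D(k,t_k-1)>0$, Eqs.~(\ref{above}) and (\ref{below}) yield
\begin{align*}
k=at_k+\sqrt{at_k}+O\big(\delta(t_k-1)\sqrt{t_k}\big).
\end{align*}
The error is $o(\sqrt{t_k})$ in general and $O(1)$ for a smooth prior. In both cases $\sqrt{at_k}=\sqrt k+O(1)$, which gives the stated expansions of $t_k$. Finally, $z\to1$ along $(k,t_k)$, so $q(k,t_k)\to\Phi(1)$ by Eq.~(\ref{laplace}). \done

The estimate $k/t$ of a yield rate near $\lambda_\theta$ has standard error about $\sqrt{\lambda_\theta/t}$. After a long visit, the optimal forager therefore stays only while its estimate exceeds $\lambda_\theta$ by one standard error. A patch closer to the boundary may well be acceptable, but finding out would take too long.

\subsection{Cost of a constant threshold}

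The continuum rule of Ref.~\cite{kde} departs at the first time $\sigma_\theta$ at which $q\le\theta$. It requires $0<\theta<p_H$, since a larger threshold triggers immediate departure.

\begin{theorem}\label{thm:const}
Under Eq.~(\ref{assume}), $\bar T(\sigma_\theta)=\infty$ for every $\theta<1/2$. Hence, if $p_H\le1/2$, every constant threshold has an infinite mean arrival time, although $\Topt<\infty$. If $p_H>1/2$, then
\begin{align*}
\liminf_{\tau\to\infty}\ \frac{\inf_\theta\bar T(\sigma_\theta)}{\Topt}\ \ge\ \frac{2p_H}{2p_H-1}>2.
\end{align*}
\end{theorem}

{\em Thresholds below one half.} By Eq.~(\ref{laplace}) and monotonicity in $k$, there is a time $\bar t$ such that $q(k,t)>\theta$ whenever $t\ge\bar t$ and $k\ge at$. For $t\le\bar t$ we have $q(k,t)\ge q(k,\bar t)$, which tends to $1$ as $k\to\infty$. Thus $K(\sigma_\theta)-a\sigma_\theta$ is bounded above at departure. For a sufficiently negative $\beta$, it follows that $M^+=0$ at every departure.

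Choose $t>0$ with $q(0,t)>\theta$, so that no departure occurs by time $t$, and choose $k>at-\beta$. The state $(k,t)$ has positive probability and $M(k,t)>0$. Lemma~\ref{lem:wald} then forces $\E_{k,t}[\sigma_\theta;\Lambda<a]=\infty$, so $\bar T(\sigma_\theta)=\infty$.

{\em Larger thresholds.} The belief $q(K(t),t)$ is a bounded martingale that converges to $\mathbf 1_{\Lambda\ge a}$ and equals $\theta$ at departure. Optional stopping gives $\PP(\sigma_\theta=\infty)=(p_H-\theta)/(1-\theta)$, which is at most $2p_H-1$ for $\theta\ge1/2$. By Eq.~(\ref{ratio}),
\begin{align*}
\bar T(\sigma_\theta)\ge\frac{2\tau(1-p_H)}{2p_H-1}.
\end{align*}
For comparison, depart at the first time $u\ge t$ with $K(u)\le B(u)$. For large fixed $t$, this rule has finite cost by Eqs.~(\ref{far}), (\ref{up}) and (\ref{costB}). By the law of large numbers, its probability of never departing tends to $p_H$ as $t\to\infty$. No admissible rule exceeds this probability. Eq.~(\ref{ratio}) thus gives $\Topt\sim\tau(1-p_H)/p_H$ as $\tau\to\infty$, and the stated ratio follows. \done

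For the exponential prior $\alpha\e^{-\alpha\lambda}$ of Ref.~\cite{kde}, the condition $p_H\le1/2$ reads $\alpha\lambda_\theta\ge\log2$. In this range the arrival time under a constant threshold is still finite almost surely. Monte Carlo averages of it are therefore finite, but they diverge as the number of samples grows.

\section{Discussion}

\subsection{Summary}

We have determined how a forager should leave non-depleting patches in order to settle in an acceptable one as early as possible on average. In every environment where that mean can be finite, it suffices to count food encounters and compare the residence time with a giving-up time for that count. Memory of earlier patches brings no benefit. The giving-up times for long visits depend on whether a gap separates acceptable from unacceptable rates (Table~\ref{tab}).

\begin{table}[h]
\footnotesize
\begin{tabular}{llll}
\hline
{\em Environment} & {\em Giving-up time $t_k$} & {\em Belief at departure} & {\em Best constant threshold}\\
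\hline
Two types & $(kb+\log k)/\Delta+O(1)$ & $\sim1/[A(t_k+c^*)]$ & Strictly slower\\
More types & $(kb+\log k)/\Delta+O(1)$ & $\sim1/[A(t_k+c^*)]$ & Can lose an unbounded factor\\
Smooth continuum & $(k-\sqrt k)/\lambda_\theta+O(1)$ & $\to\Phi(1)$ & Infinite mean if $p_H\le1/2$\\
\hline
\end{tabular}
\caption{{\bf Optimal departure rules.} The two middle columns describe the limit of many encounters. Theorem~\ref{thm:general} determines $t_k$ for every $k$.}
\label{tab}
\end{table}

\subsection{Relation to other work}

\noindent{\bf Bayesian patch leaving.} The model, the objective and the first passage formulas in Eq.~(\ref{sprt}) are those of Ref.~\cite{kde}, which is the closest earlier work. Its conclusion that constant thresholds maximize long term intake rate with finitely many types is unaffected by our results. Rules based on encounter counts and residence times, and their computation by dynamic programming, are classical for intake rate objectives~\cite{oaten,green,mcnamara}. Theorem~\ref{thm:general} adapts that approach to visits that may last forever.

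\medskip\noindent{\bf Searching many populations.} Optimal policies are known for finding a good population when there are two types and no travel cost~\cite{lai,ck}. Recent work treats arbitrary observation densities and allows returns~\cite{krz}, and switching costs have been handled approximately~\cite{ubl}. Those searches end with a declaration that may be wrong, and charge for all sampling time, so constant thresholds are optimal. Our forager never commits irrevocably, and its final visit is not charged. The reduction to one repeated rule in Eq.~(\ref{reduction}) follows an idea from the theory of restarts~\cite{luby,streeter}.

\medskip\noindent{\bf Tests of power one.} An admissible rule is a test of power one in the sense of Robbins~\cite{robbins}, and the inequality behind Eq.~(\ref{leave}) is Wald's~\cite{wald}. Lerche~\cite{lerche} showed that a constant posterior threshold is approximately optimal for such tests of a Brownian drift when the sampling cost depends suitably on the drift. Fellouris and Tartakovsky~\cite{ft} obtained nearly minimax mixture tests for small error probabilities. Our objective charges time in all abandoned patches at the same rate, including barely unacceptable ones. Theorems~\ref{thm:cont} and~\ref{thm:const} show that this leads to different behavior.

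\medskip\noindent{\bf Square root boundaries.} Breiman~\cite{breiman} and Shepp~\cite{shepp67} showed that the moments of Brownian passage times depend sharply on the coefficient of a square root boundary. The divergence in Theorem~\ref{thm:const} is a phenomenon of this kind. Such boundaries also solve scale invariant Brownian stopping problems~\cite{shepp69}. Our proof of Theorem~\ref{thm:cont} borrows the method of optimizing the ratio between a payoff and a martingale~\cite{bl}. The step from Eq.~(\ref{small}) to Eq.~(\ref{below}) is a probabilistic form of the nondegeneracy argument for obstacle problems~\cite{caff}. Lemma~\ref{lem:wald} is what allows the martingale comparison to cover every admissible rule of finite cost.

\subsection{Experimental applications}

The predictions involve only the chunk count and the residence time at departure. With two patch types, a constant threshold places these pairs on a straight line, while the optimal rule adds the logarithmic delay in Eq.~(\ref{tkfinite}). This growing reluctance to leave could be mistaken for a sunk cost bias. With a smooth continuum of types, the excess count $k-\lambda_\theta t$ at late departures should grow as $\sqrt k$. Changing the travel time or the shape of the prior should alter it only by a bounded amount.

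\subsection{Model extensions}

Our results concern the arrival time objective, a known prior and non-depleting patches. The error terms in the expansions of $t_k$ depend on the prior and on $\tau$, so short visits require the recursion in Eq.~(\ref{rec}). For two types, we have shown that constant thresholds are strictly suboptimal but have not quantified the loss. Natural next questions are how the limit $\Phi(1)$ changes when the prior density vanishes or diverges at $\lambda_\theta$, and how much time is lost by a forager that must learn the prior. The fact that the leading terms in Theorem~\ref{thm:cont} do not depend on the prior makes that rule a useful starting point for the second question.

\end{document}
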